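# HOW MANY COMMUNITIES CAN THE BETHE HESSIAN REPORT?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The number of communities in a network is often estimated by the number $\hat K$ of negative eigenvalues of the Bethe Hessian $\mathbf H_\zeta$. The guarantees for this estimator assume a block model, where they cover at most $N/\zeta$ communities on $N$ nodes. In this paper, we ask how large $\hat K$ can be on an arbitrary network, and we find three sharp constants. For every network and every $\zeta>1$, $\hat K\le N/4$. As $\zeta\to\infty$, the largest possible value of $\hat K/N$ does not vanish but tends to $1/5$. This ratio is approached by explicit $d$-regular graphs whose second eigenvalue is at most $2\sqrt d+8$. With edge weights the constant becomes $1/3$: the largest Morse index of the Bethe free energy of a pairwise model on $N$ binary variables is exactly $\lfloor (N-1)/3\rfloor$.

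## 1 INTRODUCTION

Clustering a network usually begins with a choice of the number of communities, $K$. A basic property of any rule for making this choice is the largest answer it can give. Modularity maximization has a resolution limit of the order of the square root of the number of edges (Fortunato & Barthélemy (2007)), and the description length criterion of Peixoto (2013) finds $O(\sqrt N)$ blocks in a sparse network on $N$ nodes. *In this paper, we determine the corresponding limit for the Bethe Hessian.*

Saade et al. (2014) proposed estimating $K$ by counting the negative eigenvalues of the Bethe Hessian $\mathbf H_\zeta$. Le & Levina (2015) proved consistency under the stochastic block model (SBM) when degrees grow faster than $\log N$. Hwang et al. (2023) treated sub-logarithmic degrees and introduced an "oracle interval" of valid choices of $\zeta$, which is our starting point. For bounded degrees, Stephan & Zhu (2025) and Dong & McKenzie (2026) showed that the negative outliers count the directions above the Kesten–Stigum threshold. *These results concern random networks from the SBM, while the estimator is applied to networks of every kind.*

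Less is known without a model. The count is at most the number of real non-backtracking eigenvalues above $\zeta$ (Mohanty et al. (2024, Lemma 5.4)). Watanabe & Fukumizu (2009) showed that the binary Bethe free energy of a connected graph is convex exactly when the graph has at most one cycle. The result closest to ours is Watanabe (2026, Proposition 8.8). For a weighted version of the matrix, it bounds the count by the number of nodes that must be deleted to leave at most one cycle in each component. *That number can be as large as $N-3$, and we know of no earlier sharp bound in terms of $N$.*

**Our contribution.** All of our results are deterministic.

- We prove that the estimator never exceeds $N/4$. The bound is attained for every $1<\zeta<2$.
- We prove a converse to the oracle interval and show that the sharp constant tends to $1/5$ as $\zeta\to\infty$. The usual choices of $\zeta$ report $(1/5-o(1))N$ communities on explicit expanders.
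- We show that the sharp constant for the Bethe free energy of general pairwise models is $1/3$.
- We show that the estimate can follow any prescribed pattern of positive values as $\zeta$ varies.

Definitions and the problem statement are in §2, the results in §3, the extremal networks in §4, and open questions in §5. The Supplement contains complete proofs.

## 2 PRELIMINARIES

### 2.1 NOTATION

A network is a finite simple graph $G$ on $N\ge1$ nodes, with edge set $E$, adjacency matrix $\mathbf A$, degrees $d_v$, minimum degree $d_{\min}$, and $\mathbf D:=\mathrm{Diag}(d_v)$. We write $G[S]$ for the subgraph induced on $S$, $G-S$ for the subgraph induced on its complement, and $\mathsf K_m$ for the complete graph. The *index* $n_-(\cdot)$ of a symmetric matrix or quadratic form is its number of negative eigenvalues. Equivalently, it is the largest dimension of a *negative subspace*, one on which the form is negative definite.

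### 2.2 THE BETHE HESSIAN MATRIX

For $\zeta>1$, set
$$\mathbf H_\zeta(G):=(\zeta^2-1)\mathbf I+\mathbf D-\zeta\mathbf A,\qquad \hat K(G,\zeta):=n_-(\mathbf H_\zeta(G)).$$
The usual choices of $\zeta$ are $r_a=(\sum_v d_v/N)^{1/2}$ and $r_m=(\sum_v d_v^2/\sum_v d_v-1)^{1/2}$ (Le & Levina (2015)).

The oracle interval of Hwang et al. is the set where $\zeta^2+\beta\zeta+d_{\max}-1<0$. Here $d_{\max}\ge1$ is the largest expected degree, and $-\beta$ is a signal strength that is smaller than the size of every community. Thus $K<N/\zeta$ throughout the interval.

A similar restriction holds without a model. If all degrees are at most $\zeta+1$, then $\mathbf H_\zeta$ is diagonally dominant. Hence a group of nodes can carry a negative direction only if it has more than $\zeta+2$ members. If negative eigenvalues corresponded to disjoint groups, $\hat K/N$ would be less than $1/(\zeta+2)$.

### 2.3 THE BETHE FREE ENERGY

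Given edge weights $\rho_{uv}\in(-1,1)$, the weighted Bethe Hessian is the form
$$\|x\|^2+\sum_{uv\in E}h_{\rho_{uv}}(x_u,x_v),\qquad h_\rho(s,t):=\frac{\rho^2(s^2+t^2)-2\rho st}{1-\rho^2}.\tag{2.1}$$
When every weight is $1/\zeta$, its matrix is $\mathbf H_\zeta/(\zeta^2-1)$.

More generally, let node $v$ have $q_v\ge2$ states. A *belief* $b$ consists of strictly positive distributions $b_v$ on nodes and $b_{uv}$ on edges, where $b_{uv}$ has marginals $b_u$ and $b_v$. The Bethe free energy of a pairwise model is
$$F(b)=\Lambda(b)+\sum_{uv\in E}\sum b_{uv}\log b_{uv}+\sum_v(1-d_v)\sum b_v\log b_v,$$
where the inner sums run over states and the linear function $\Lambda$ encodes the potentials. Its stationary points are the fixed points of belief propagation (Yedidia et al. (2001)).

**Problem Definition**: Let $\gamma(\zeta):=\sup_G\hat K(G,\zeta)/N$. How large can $\gamma(\zeta)$ be? Does it decay as $\zeta$ grows, as §2.2 suggests? What changes when weights are allowed? Do the values of $\zeta$ that give a fixed estimate always form an interval?

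## 3 THEORETICAL RESULTS

**Theorem 3.1.** *(Main Result) For every network and every $\zeta>1$,*
$$\hat K(G,\zeta)\le N/4.$$
*For every $N$ and every $1<\zeta<2$, the value $\lfloor N/4\rfloor$ is attained.*

*Sketch of the Proof.* Proposition 3.2 below settles $\zeta\ge2$. For $\zeta<2$, we take an extremal counterexample and represent its nodes by the rows of a basis of a negative subspace. Extremality lets us choose the basis so that the directions of these rows form a tight frame. Each node then has total squared correlation less than $3$ with the other nodes.

This makes the contribution of every node to the trace of the form nonnegative, except possibly at nodes of degree three. Such a node can pass its deficit to a neighbor, unless its closed neighborhood can be deleted at the cost of one negative eigenvalue. Extremality excludes the latter. So the trace is nonnegative, a contradiction (see Supplement §S.2). ∎

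The oracle interval is a sufficient condition under a model. The next result is a necessary condition of the same form that holds on every network.

**Proposition 3.2.** *Let $U\subseteq\mathbb R^N$ have dimension $K\ge1$ and orthogonal projection $\mathbf P$. Put $d_U:=\mathrm{tr}(\mathbf{DP})/K$ and $\beta_U:=-\sqrt{d_U(N/K-1)}$. If $U$ is a negative subspace of $\mathbf H_\zeta$, then*
$$\zeta^2+\beta_U\zeta+d_U-1<0.\tag{3.1}$$
*Consequently,*
$$\hat K(G,\zeta)<\frac{N}{5-4/\max\{\zeta^2,d_{\min}\}}.\tag{3.2}$$

**Theorem 3.3.** $\displaystyle\lim_{\zeta\to\infty}\gamma(\zeta)=1/5$.

*Remark* (Theorem 3.3). For large $\zeta$, the estimator can report nearly one community for every five nodes, although each negative direction involves more than $\zeta+2$ nodes. The networks are constructed in §4.

On a $d$-regular graph, $\mathbf H_{\sqrt{d-1}}$ is a positive multiple of $2\sqrt{d-1}\,\mathbf I-\mathbf A$. Theorem 3.1, (3.2) and Proposition 4.1 therefore show how often the Ramanujan bound can fail.

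**Corollary 3.4.** *For $d\ge3$, the proportion of adjacency eigenvalues of a $d$-regular graph that exceed $2\sqrt{d-1}$ is at most $\min\{1/4,\ d/(5d-4)\}$. The graph $\mathsf K_4$ attains $1/4$, and the proportion tends to $1/5$ along a sequence of graphs with $d\to\infty$.*

We next allow arbitrary weights and alphabets.

**Theorem 3.5.** *For every pairwise model and every belief $b$,*
$$n_-(\nabla^2F(b))<\frac13\sum_v(q_v-1).$$
*For all $N$ and $q\ge 2$, some model with $q$ states per node has a stationary point of index at least $(q-1)\lfloor(N-1)/3\rfloor$. For binary models, and for the form (2.1), the largest index is exactly $\lfloor(N-1)/3\rfloor$.*

Finally, the values of $\zeta$ that give one estimate can have arbitrarily many components.

**Proposition 3.6.** *Let $I_1,\dots,I_m\subset(1,\infty)$ be disjoint compact intervals and let $k_1,\dots,k_m$ be positive integers. There is a connected network with $\hat K(G,\zeta)=k_j$ for every $j$ and every $\zeta\in I_j$.*

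## 4 EXTREMAL NETWORKS

The following procedure multiplies degrees by about $p^2$ and almost all eigenvalues by about $p$. For large $p$, it therefore nearly preserves the spectral distribution of $\mathbf A/\sqrt d$.

---

**Procedure 4.1** AMPLIFY

**Input:** A $d$-regular graph $G$ on $n$ nodes; a prime $p\ge n$

**Output:** A $d(p-1)^2$-regular graph $G^{[p]}$ on $np^3$ nodes

1: Label the nodes of $G$ by distinct elements of $\mathbb F_p$.

2: Create a node $(i,x,y,z)$ for each node $i$ of $G$ and each $(x,y,z)\in\mathbb F_p^3$.

3: Join $(i,x,y,z)$ to $(i',x',y',z')$ if $i\sim i'$ in $G$ and $(i'-i)(z'-z)=(x'-x)(y'-y)\ne0$.

---

*Remark* (4.1). The quadratic phases behind Step 3 are those used to build mutually unbiased bases (Wootters & Fields (1989)).

**Proposition 4.1.** *Let $5\le m\le p$ with $p$ prime. The graph $\mathsf K_m^{[p]}$ has $N=mp^3$ nodes, degree $d=(m-1)(p-1)^2$, and second largest adjacency eigenvalue $\lambda_2\le(m-1)(p+1)$. It has $\hat K=(p-1)^3+1$ for every $\zeta>1$ with*
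$$\zeta^2-\big((m-1)p-1\big)\zeta+d-1<0.\tag{4.1}$$

For fixed $m$ and $p\to\infty$, these graphs have $-\beta_U\sim(m-1)p$. Comparing (3.1) with (4.1) shows that both endpoints of the interval (3.1) are asymptotically sharp.

For $m=5$, both $r_a=\sqrt d$ and $r_m=\sqrt{d-1}$ satisfy (4.1), so both report $(1/5-o(1))N$ communities. Yet $\lambda_2\le2\sqrt d+8$. For every node set $S$, the proportion of edges from $S$ that stay in $S$ exceeds the chance level $|S|/N$ by at most $\lambda_2/d\to0$. In this sense the networks have asymptotically no assortative structure.

Table 4.1: The networks $\mathsf K_5^{[p]}$ (values from Proposition 4.1)

| $p$ | $N$ | $d$ | $\lambda_2\le$ | range of $\zeta$ | $\hat K$ | $\hat K/N$ |
|---|---|---|---|---|---|---|
| 5 | 625 | 64 | 24 | $[4.3,14.7]$ | 65 | 0.104 |
| 11 | 6,655 | 400 | 48 | $[13.6,29.4]$ | 1,001 | 0.150 |
| 101 | 5,151,505 | 40,000 | 408 | $[177,226]$ | 1,000,001 | 0.194 |

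## 5 DISCUSSION

We have shown that the largest share of negative eigenvalues of the Bethe Hessian is $1/4$ for networks, $1/5$ in the limit of large $\zeta$, and asymptotically $1/3$ with weights. For practice, Proposition 4.1 shows that an estimate which is stable over a long range of $\zeta$ does not by itself establish community structure. By increasing $m$, the ratio of the endpoints of that range can be made arbitrarily large while $\lambda_2/d\to0$.

We have not determined $\gamma(\zeta)$ for any fixed $\zeta\ge2$. We also do not know whether large connected networks can approach the ratio $1/4$.

## SUPPLEMENT

### S.1 PROOF OF PROPOSITION 3.2

The argument is a matrix form of Cantelli's inequality. Since $\mathbf P^2=\mathbf P$, we have $\sum_{w\ne v}P_{vw}^2=P_{vv}(1-P_{vv})$. Two applications of Cauchy–Schwarz give
$$\mathrm{tr}(\mathbf{AP})\le\sum_v\sqrt{d_vP_{vv}(1-P_{vv})}\le\sqrt{Kd_U(N-K)}=-K\beta_U.$$
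Now (3.1) follows from $\mathrm{tr}(\mathbf H_\zeta\mathbf P)<0$. It forces $d_U>0$, and squaring gives
$$\frac NK-1>\frac{(\zeta^2-1+d_U)^2}{\zeta^2d_U}.$$
The numerator is at least $4(\zeta^2-1)d_U$, and also at least $4\zeta^2(d_U-1)$. Since $d_U\ge d_{\min}$, (3.2) follows. ∎

### S.2 PROOF OF THEOREM 3.1

The matrix $\mathbf H_\zeta(\mathsf K_4)$ has the eigenvalue $(\zeta-1)(\zeta-2)$. Disjoint copies of $\mathsf K_4$, together with isolated nodes, therefore give the lower bound. For $\zeta\ge2$, the upper bound follows from (3.2). From now on, fix $1<\zeta<2$.

For a node set $S$ and $u\in S$, let $e_u$ be the number of neighbors of $u$ outside $S$. Define
$$\mathbf R_S:=\mathbf H_\zeta(G[S])-(\zeta^2-1)\,\mathrm{Diag}(e_u).$$

**Lemma S.1.** $\mathbf H_\zeta(G)\succeq\mathbf R_S\oplus\mathbf H_\zeta(G-S)$.

*Proof.* We have $x^T\mathbf H_\zeta x=(\zeta^2-1)\|x\|^2+\sum_{uw\in E}(x_u^2+x_w^2-2\zeta x_ux_w)$. An edge with $u\in S$ and $w\notin S$ contributes $(x_w-\zeta x_u)^2-(\zeta^2-1)x_u^2$. Drop the first term. ∎

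Let $v$ have degree three. For a neighbor $a$ of $v$, let $j(v,a)\in\{0,1,2\}$ count the other neighbors of $v$ that are not adjacent to $a$. Call $a$ an *outlet* of $v$ if one of the following holds:

- (i) $d_a\ge6$;
- (ii) $d_a\in\{4,5\}$ and $j(v,a)\ge1$;
- (iii) $d_a=3$ and $j(v,a)=2$.

**Lemma S.2.** *If $v$ has degree three and no outlet, then its closed neighborhood $S=\{v,a,b,c\}$ satisfies $n_-(\mathbf R_S)\le1$.*

*Proof.* Write $j=j(v,a)$. Then $e_a=d_a-3+j$, and the diagonal entry of $\mathbf R_S$ at $a$ is $(\zeta^2-1)(1-e_a)+3-j$. As $a$ is not an outlet, $e_a\le2$ if $j=0$, and $e_a\le1$ otherwise. So the entry is at least $4-\zeta^2$, $2$ or $1$ for $j=0$, $1$ or $2$, respectively. The same holds at $b$ and $c$, and the entry at $v$ is $\zeta^2+2$.

It suffices to find a hyperplane on which the form is nonnegative. We distinguish cases by the edges among $a,b,c$.

*At most one edge.* Take $x_v=0$. The remaining blocks are positive scalars or dominate $\left(\begin{smallmatrix}2&-\zeta\\-\zeta&2\end{smallmatrix}\right)\succ0$.

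*Two edges, say $ab$ and $ac$.* Take $x_a=0$. The form is at least $2(x_b-\zeta x_v/2)^2+2(x_c-\zeta x_v/2)^2+2x_v^2$.

*Three edges.* Take $\mathbf 1^Tx=0$. The matrix $\mathbf R_S+\zeta\mathbf 1\mathbf 1^T$ is diagonal with positive entries. ∎

The next lemma is the known radial isotropic position (Barthe (1998); Forster (2002)). We include its short proof.

**Lemma S.3.** *Let $x_1,\dots,x_N\in\mathbb R^k$ be nonzero. Suppose that, for $0<j<k$, every $j$-dimensional subspace contains fewer than $jN/k$ of them. Then for some invertible $T$, the unit vectors $\xi_v=Tx_v/\|Tx_v\|$ satisfy $\sum_v\xi_v\xi_v^T=(N/k)\mathbf I$.*

*Proof.* Consider $f(Q)=\sum_v\log x_v^TQx_v$ on positive definite matrices of determinant one. Take a sequence of such matrices whose eigenvalues $\lambda_1\ge\dots\ge\lambda_k$ satisfy $\lambda_1/\lambda_k\to\infty$. Along a subsequence, the orthonormal eigenvectors converge to $u_1,\dots,u_k$.

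Let $i(v)$ be the least $i$ with $\langle x_v,u_i\rangle\neq0$, and let $m_i=\#\{v:i(v)\le i\}$. The hypothesis gives $m_i>iN/k$ for $i<k$. Summing by parts and using $\sum_i\log\lambda_i=0$,
$$f(Q)+O(1)\ge\sum_v\log\lambda_{i(v)}=\sum_{i<k}\Big(m_i-\frac{iN}k\Big)\log\frac{\lambda_i}{\lambda_{i+1}}\to\infty.$$
Thus $f$ has a minimizer $Q$. Put $T=Q^{1/2}$. Differentiating $f(Te^{sY}T)$ at $s=0$ gives $\sum_v\xi_v^TY\xi_v=0$ for every symmetric traceless $Y$. Hence $\sum_v\xi_v\xi_v^T$ is a multiple of $\mathbf I$, and its trace is $N$. ∎

*Proof of the upper bound.* Suppose some network has $\hat K/N>1/4$. Among its nonempty induced subgraphs, choose $G$ with the largest ratio and, subject to that, the fewest nodes. Let $G$ have $N$ nodes and put $k=\hat K(G,\zeta)>N/4$. Then
$$\hat K(G-S,\zeta)\le\frac kN(N-|S|),\tag{S.1}$$
with strict inequality when $S$ is a nonempty proper subset.

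**Step 1: every node of degree three has an outlet.** Otherwise Lemmas S.1 and S.2 give $k\le1+(k/N)(N-4)<k$.

**Step 2: a tight frame.** Let the columns of $X\in\mathbb R^{N\times k}$ span a negative subspace, and let $x_v$ be its rows. Given a subspace $W\subset\mathbb R^k$ of dimension $j<k$, put $S=\{v:x_v\in W\}$. This is a proper subset because the rows span $\mathbb R^k$.

The vectors $Xy$ with $y\perp W$ vanish on $S$, so Lemma S.1 gives $\hat K(G-S,\zeta)\ge k-j$. If $S$ is nonempty, (S.1) then gives $|S|<jN/k$. The case $j=0$ shows that no row is zero, so Lemma S.3 applies.

After replacing $X$ by $XT^T$, we may write $x_v=t_v\xi_v$ with $t_v>0$. The numbers $c_{vw}:=|\langle\xi_v,\xi_w\rangle|\le1$ satisfy
$$\sum_{w\ne v}c_{vw}^2=\frac Nk-1<3\quad\text{for every }v.\tag{S.2}$$
Put $\Theta(d):=\zeta+(d-1)/\zeta$. Since $\mathrm{tr}(X^T\mathbf H_\zeta X)<0$,
$$\sum_v\Theta(d_v)\,t_v^2<\sum_{vw\in E}2c_{vw}t_vt_w.\tag{S.3}$$
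We will contradict (S.3) using three elementary bounds:
$$\Theta(d)\ge d\ \ (d\le2),\qquad\Theta(d)\ge2\sqrt{d-1}\ \ (d\ge1),\qquad\Theta(d)\ge\frac{d+3}2\ \ (d\ge5).$$
The last holds because, for $d\ge5$, $\Theta(d)$ decreases in $\zeta$ on $(1,2]$.

**Step 3: heavy nodes.** Let $s_v:=\sum_{w\sim v}c_{vw}$. Call $v$ *heavy* if $d_v=3$ and $s_v>2\sqrt2$, and then put $y_v:=s_v-2$. Let $\kappa:=1/(2\sqrt2-2)$. We have
$$0.8<y_v\le1,\qquad\kappa y_v>1,\qquad\kappa<5/4,\qquad\kappa^2<3/2.$$

Let $a,b$ be distinct neighbors of a heavy node $v$. Then $c_{va}\ge y_v$ and $c_{va}+c_{vb}\ge1+y_v$. For a suitable choice of sign,
$$4y_v\le(c_{va}+c_{vb})^2\le\|\xi_a\pm\xi_b\|^2\le2+2c_{ab}.$$
So $c_{ab}\ge2y_v-1>0.6$. If $b$ is not adjacent to $a$, this term counts in (S.2) at $a$ but does not count in $s_a$. By Cauchy–Schwarz,
$$s_a^2\le d_a\big(3-j(v,a)(2y_v-1)^2\big).\tag{S.4}$$

Let each heavy node select one of its outlets. A selected node is not heavy: if it has degree three, it is of type (iii), and (S.4) gives $s_a^2\le3(3-0.72)<8$. In particular, no edge is selected from both ends.

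**Step 4: splitting the edge terms.** If the heavy node $v$ selected $a$, use
$$2c_{va}t_vt_a\le\frac{c_{va}}{\kappa y_v}\,t_v^2+\kappa y_vc_{va}\,t_a^2.$$
On every other edge, use $2c_{vw}t_vt_w\le c_{vw}(t_v^2+t_w^2)$. Let $L_v$ be the total coefficient of $t_v^2$ obtained in this way. We check that $L_v\le\Theta(d_v)$ at every node.

*Nodes that are neither heavy nor selected.* Here $L_v=s_v$. This is at most $d_v$ if $d_v\le2$, and at most $2\sqrt2$ if $d_v=3$. If $d_v\ge4$, then (S.2) gives $s_v\le\sqrt{3d_v}\le2\sqrt{d_v-1}$.

*Heavy nodes.* Since $c_{va}\ge y_v$,
$$L_v=s_v-c_{va}\Big(1-\frac1{\kappa y_v}\Big)\le s_v-y_v+\frac1\kappa=2\sqrt2.$$

*Selected nodes with $d_a\ge6$.* An edge at $a$ with correlation $c$ contributes at most $\max\{c,\kappa c^2\}\le c^2+1/4$. So $L_a\le3+d_a/4\le(d_a+3)/2$.

*Selected nodes with $d_a\le5$.* Among the heavy nodes that selected $a$, let $v$ have the largest value $y=y_v$. Then $L_a\le\kappa ys_a$. The polynomial $y^2(3-(2y-1)^2)$ has derivative $4y(1-y)(1+4y)$, so it is at most $2$ on $[0,1]$. If $a$ is of type (ii) for $v$, then (S.4) gives
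$$L_a^2\le2\kappa^2d_a\le3d_a\le4(d_a-1).$$
If $a$ is of type (iii), it gives
$$L_a^2\le3\kappa^2\big(2-y^2(2y-1)^2\big)\le\tfrac92\,(2-0.48^2)<8=4(d_a-1).$$

Thus the right side of (S.3) is at most $\sum_vL_vt_v^2\le\sum_v\Theta(d_v)t_v^2$, a contradiction. ∎

### S.3 PROOFS OF PROPOSITION 4.1 AND THEOREM 3.3

**Lemma S.4.** *Let $\mathbf A$ be the adjacency matrix of $G$. The adjacency matrix of $G^{[p]}$ is unitarily equivalent to a direct sum of $p^3$ blocks. One block is $(p-1)^2\mathbf A$. Another $(p-1)^3$ blocks have the form $p\,\Phi\mathbf A\Phi^*+\mathbf A$ with $\Phi$ diagonal and unitary. Each remaining block is $\mathbf A$ or $-(p-1)\mathbf A$.*

*Proof.* Let $\psi(s)=e^{2\pi\sqrt{-1}\,s/p}$. For each $(a,b,c)\in\mathbb F_p^3$, the functions $f(i)\psi(ax+by+cz)$ form an invariant subspace. The corresponding block has entries $A_{ii'}\,\sigma(i'-i)$, where
$$\sigma(\delta)=\sum_{s,t\ne0}\psi(as+bt+cst/\delta).$$
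If $c=0$, then $\sigma=(p1_{a=0}-1)(p1_{b=0}-1)$. If $c\ne0$, summing over all $s,t$ and removing the terms with $st=0$ gives
$$\sigma(\delta)=p\,\psi(-ab\delta/c)-p1_{a=0}-p1_{b=0}+1.$$
For $abc\ne0$, take $\Phi=\mathrm{Diag}(\psi(abi/c))$. Otherwise $\sigma$ equals $(p-1)^2$, $-(p-1)$ or $1$, according as none, one or two of $a,b,c$ are nonzero. ∎

On a $d$-regular graph, $\hat K$ counts the adjacency eigenvalues above $\zeta+(d-1)/\zeta$. This threshold is at least $2\sqrt{d-1}$.

*Proof of Proposition 4.1.* The eigenvalues of $\mathsf K_m$ are $m-1$ (once) and $-1$. By Weyl's inequality, each block $p\Phi\mathbf A\Phi^*+\mathbf A$ has one eigenvalue in $[(m-1)p-1,\ (m-1)(p+1)]$, and its others are at most $m-1-p<0$. The block $(p-1)^2\mathbf A$ has the single positive eigenvalue $d$. All eigenvalues of the remaining blocks are at most $p-1<2\sqrt{d-1}$. Condition (4.1) says that the threshold is below $(m-1)p-1$, so exactly $(p-1)^3+1$ eigenvalues exceed it. ∎

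*Proof of Theorem 3.3.* By (3.2), $\limsup\gamma(\zeta)\le1/5$.

For the lower bound, fix a prime $p\ge5$ and let $G=\mathsf K_5^{[p]}$. It has degree $d=4(p-1)^2$ and at least $(p-1)^3$ eigenvalues that are at least $4p-1=2\sqrt d+3$. As $\zeta\to\infty$, the prime number theorem provides primes $p'\sim\zeta/\sqrt d$.

The graph $G^{[p']}$ has degree $\sim\zeta^2$, so its threshold is $\sim2\zeta$. By Lemma S.4 and Weyl's inequality, at least $(p-1)^3(p'-1)^3$ of its $5p^3p'^3$ eigenvalues are at least
$$p'(2\sqrt d+3)-d\sim(2+3/\sqrt d)\,\zeta.$$
Hence $\liminf\gamma(\zeta)\ge(p-1)^3/(5p^3)$. Let $p\to\infty$. ∎

### S.4 PROOF OF THEOREM 3.5

**Reduction to the nodes.** We eliminate the edge variables, as Watanabe & Fukumizu (2009) do in the binary case. For a tangent vector $\dot b$, put $f_v=\dot b_v/b_v$ and $g_{uv}=\dot b_{uv}/b_{uv}$. The Hessian form is
$$\sum_v\|f_v\|^2+\sum_{uv\in E}\big(\|g_{uv}\|^2-\|f_u\|^2-\|f_v\|^2\big),$$
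with norms taken in $L^2(b_v)$ and $L^2(b_{uv})$. Let $V_v$ be the space of mean-zero functions in $L^2(b_v)$. The marginal constraints say that $g_{uv}$ has mean zero and projects orthogonally to $f_u\in V_u$ and $f_v\in V_v$.

Since $b_{uv}>0$, we have $V_u\cap V_v=\{0\}$ in $L^2(b_{uv})$. The singular value decomposition gives orthonormal systems $\phi_i\in V_u$ and $\chi_i\in V_v$, for $i<\min\{q_u,q_v\}$, with $\mathbb E_{b_{uv}}[\phi_i\chi_j]=\rho_i1_{i=j}$ and $|\rho_i|<1$. The remaining directions of the larger space are orthogonal to the smaller space.

The component of $g_{uv}$ in $V_u+V_v$ is determined by $(f_u,f_v)$, and every pair occurs. The orthogonal component is free and contributes its squared norm. Inverting the $2\times2$ Gram matrices of the pairs $(\phi_i,\chi_i)$ shows that $\nabla^2F$ has the same index as
$$\mathcal Q(f)=\sum_v\|f_v\|^2+\sum_{uv\in E}\sum_ih_{\rho_i}\big(\langle\phi_i,f_u\rangle,\langle\chi_i,f_v\rangle\big),$$
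where $\phi_i,\chi_i,\rho_i$ depend on the edge. From now on, inner products are taken in the orthogonal direct sum $V=\bigoplus_vV_v$, of dimension $n=\sum_v(q_v-1)$.

**Upper bound.** Let $P$ be the orthogonal projection onto a negative subspace of $\mathcal Q$ of dimension $k\ge1$. We take the trace of $\mathcal Q$ on this subspace. The node terms give $k$.

For one edge term, put $\alpha=\|P\phi\|^2$, $\alpha'=\|P\chi\|^2$ and $c=\langle P\phi,\chi\rangle$. If $\alpha\alpha'=0$, then $c=0$ and the trace of the term is nonnegative, so we discard it. Otherwise put $\mu=(\alpha+\alpha')/2$ and $z=c/\mu\in[-1,1]$. The trace of the term is
$$\frac{2\mu(\rho^2-\rho z)}{1-\rho^2}=-\mu z^2+\mu\,\frac{(\rho-z)^2+\rho^2(1-z^2)}{1-\rho^2}\ \ge\ -\frac{c^2}\mu\ \ge\ -\frac12\Big(\frac{c^2}\alpha+\frac{c^2}{\alpha'}\Big).$$

Charge $c^2/\alpha$ to $u$ and $c^2/\alpha'$ to $v$. Let $\Pi_u$ be the orthogonal projection onto $PV_u$. Since $P\phi\in PV_u$, we have $c^2/\alpha\le\|\Pi_u\chi\|^2$.

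As $G$ is simple, the vectors $\chi$ from all edge terms at $u$ are orthonormal and orthogonal to $V_u$. Also, $\Pi_u$ agrees with $P$ on $V_u$. If $P_{uu}$ denotes the diagonal block of $P$ on $V_u$, the total charge at $u$ is therefore at most
$$\mathrm{tr}\,\Pi_u-\mathrm{tr}\,P_{uu}\le\dim V_u-\mathrm{tr}\,P_{uu}.$$
These bounds sum to $n-k$. The trace of $\mathcal Q$ is negative, so $k-(n-k)/2<0$, that is, $k<n/3$.

**Lower bound.** Let $k=\lfloor(N-1)/3\rfloor$. Take a hub and $k$ disjoint triangles, and leave any other nodes isolated. Give the triangle edges weight $\rho$. Join the hub to all $3k$ triangle nodes with weight $\varepsilon$, and join each pair of triangles by one edge of weight $-9\varepsilon^2$.

For $z\in\mathbb R^k$, let $x$ equal $z_i$ on triangle $i$, $3\varepsilon\sum_iz_i$ at the hub, and zero elsewhere. The form (2.1) then equals
$$\frac{3(1-\rho)}{1+\rho}\|z\|^2+3\varepsilon^2\|z\|^2-9\varepsilon^2\Big(\sum_iz_i\Big)^2+18\varepsilon^2\sum_{i<j}z_iz_j+O(\varepsilon^4)\|z\|^2.$$
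With $\rho=1-\varepsilon^4$, this is $(-6\varepsilon^2+O(\varepsilon^4))\|z\|^2$. For small $\varepsilon$ the index is at least $k$.

For $q$ states, take uniform $b_v$ and $b_{uv}(s,t)=(1-\rho_{uv})/q^2+\rho_{uv}1_{s=t}/q$. This is positive for $-1/(q-1)<\rho_{uv}<1$, and $\mathcal Q$ is then the direct sum of $q-1$ copies of (2.1). The potentials can realize any linear function $\Lambda$, so we choose one that makes $b$ stationary. For $q=2$, every form (2.1) arises in this way, so the upper bound applies to it as well. ∎

### S.5 PROOF OF PROPOSITION 3.6

Number the intervals from right to left. Start with a path on $n>\max_jk_j$ nodes, called hubs. Its Bethe Hessian is positive definite by strict diagonal dominance.

A *thread* is a new path of $\ell\ge3$ edges joining two hubs, which may coincide. Completing the square gives the standard series rule
$$\min_x\,\big[h_\rho(s,x)+x^2+h_{\rho'}(x,t)\big]=h_{\rho\rho'}(s,t),$$
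and the coefficient of $x^2$ is positive. Eliminating the interior nodes of all threads therefore preserves the index. It leaves an $n\times n$ matrix $M(\zeta)$, to whose form a thread from $u$ to $v$ contributes $h_{\zeta^{-\ell}}(x_u,x_v)$.

Suppose inductively that $M(\zeta)$ is nonsingular with index $k_i$ on $I_i$ for all $i<j$. A *batch* consists of one closed thread at each of the first $k_j-1$ hubs and one thread between each pair of the other hubs. It adds $-\zeta^{-\ell}(W_j+O(\zeta^{-\ell}))$ to $M(\zeta)$, where
$$W_j=2\mathbf I_{k_j-1}\oplus(\mathbf 1\mathbf 1^T-\mathbf I_{n-k_j+1}).$$
The matrix $W_j$ is nonsingular and has exactly $k_j$ positive eigenvalues.

Choose $\tau$ above $I_j$ and below all earlier intervals, and add $\lceil\tau^\ell\rceil$ batches. As $\ell\to\infty$, the added matrix tends to zero uniformly on $I_1,\dots,I_{j-1}$. On $I_j$, the new $M(\zeta)$ divided by $\lceil\tau^\ell\rceil\zeta^{-\ell}$ tends uniformly to $-W_j$. By compactness, for large $\ell$ the new matrix is nonsingular with index $k_i$ on $I_i$ for all $i\le j$. This completes the induction. ∎
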